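# Crossing Gaps: Characterizing Logarithmic Regret for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which risk-sensitive objectives can be learned with logarithmic regret on every finite episodic Markov decision process. We treat all maxima of compact families of expected utilities, including conditional value-at-risk (CVaR), mean-variance, spectral risk measures and optimized certainty equivalents. If the objective is an upper envelope of linear and exponential utilities, then regret $O(\log K)$ in $K$ episodes is attainable on every instance. For every other objective the best instance-wise rate is $\sqrt K$: any algorithm violates any faster rate on a fixed instance with four states, two actions and horizon four. The proof studies the zeros of cascaded gaps. We also show that logarithmic regret returns, for all these objectives, when rewards are finitely supported, and for almost every transition kernel when they are not.

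## 1 Introduction

We consider reinforcement learning (RL) in which the agent seeks a policy solving

$$
\max_\pi\ \rho(\mu^\pi),\qquad \rho(\mu)=\max_{u\in\mathcal U}\int u\,d\mu. \tag{1}
$$

Here $\mu^\pi$ is the law of the cumulative reward $R\in[0,1]$ in a Markov decision process (MDP), and $\mathcal U$ is a nonempty compact subset of $C[0,1]$. For example, the utilities $u_b(x)=b-(b-x)^+/\alpha$, $b\in[0,1]$, give CVaR at level $\alpha$.

For the mean, the worst-case regret grows as $\sqrt K$, yet each fixed MDP can be learned with regret $O(\log K)$. Fei and Xu (2022) carried this fact over to the entropic risk measure. Their idea was to let a sub-optimality gap depend on the reward already collected in the episode. The resulting *cascaded gaps* add up along a trajectory even though the objective is non-linear.

For CVaR and the other standard cases of (1), the available guarantees are of order $\sqrt K$. Minimax lower bounds do not show that this is necessary on a fixed MDP, because their hard instance changes with $K$. Two questions remain: 1) can CVaR be learned with logarithmic regret on every MDP, and 2) which objectives can?

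We answer both by extending cascaded gaps to arbitrary utilities. For an exponential utility, the collected reward rescales a gap but never makes it vanish. For any utility that is neither exponential nor linear, the gaps of two actions can cross as the collected reward varies. One reward distribution can then place ties at a dense set of transition kernels, and dense ties rule out every rate faster than $\sqrt K$. The main obstacle is that the maximizing utility in (1) moves with the policy and the kernel, possibly discontinuously. We handle this without assuming that $\rho$ is smooth.

**Contributions.**

1. We prove a dichotomy (Theorem 5). Envelopes of linear and exponential utilities admit the instance-wise rate $\log K$. All other objectives (1) admit $\sqrt K$ and nothing faster. In particular, the answer for CVaR is negative.
2. We give a non-asymptotic logarithmic bound whenever the cascaded gaps are bounded away from zero (Theorem 1). It covers CVaR with finitely supported rewards.
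3. For arbitrary reward laws, we give one algorithm with regret $O(\log K)$ at Lebesgue-almost every kernel (Theorem 3).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle u,\mu\rangle=\int u\,d\mu$. The point mass at $y$ is $\delta_y$, convolution is $*$, and total variation distance is $\mathrm{TV}$. Unmarked norms are supremum norms. Constants in $O(\cdot)$ may depend on the objective and the instance, but not on $K$.

## 2 Related Works

For static risk measures, $\widetilde O(\sqrt K)$ regret was obtained by Bastani et al. (2022) for spectral objectives, by Wang et al. (2023) for CVaR, and by Wang et al. (2024) for optimized certainty equivalents. Chen (2026) established the leading-order minimax rate for CVaR without continuity assumptions. These are worst-case results.

Logarithmic regret is known for the mean (Simchowitz and Jamieson, 2019; Dann et al., 2021) and the entropic risk (Fei and Xu, 2022). It is also known for recursively composed risk measures (Liang and Luo, 2024) and for CVaR bandits (Baudry et al., 2021). In each of these settings a fixed finite set of policies always contains an optimal one.

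Marthe et al. (2023) showed that exponential utilities are essentially the only continuous objectives that distributional dynamic programming can optimize. Their criterion concerns planning, whereas ours is statistical, and our class also contains envelopes. The translation property behind both results goes back to Pfanzagl (1959).

Our notion of rate follows universal learning theory (Bousquet et al., 2021; Hanneke and Moran, 2026). To our knowledge, no fixed-instance lower bound of polynomial order was known for finite episodic MDPs with a static risk measure.

## 3 Preliminaries

### 3.1 Episodic MDPs

An *environment* has $S$ states, $A$ actions, horizon $H$ and an initial state $s_1$. We call a triple $e=(h,s,a)$ a *row*. Each row has a known reward law $\nu_e$ on $[0,1]$ and a known nonempty set $\mathcal N_e$ of possible successors, which may be the whole state space. We discard rows that cannot be reached through these sets.

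The unknown *kernel* $P=(P_e)$ lies in $\Theta$, the product of the probability simplices on the sets $\mathcal N_e$. At row $e_h=(h,s_h,a_h)$, the agent observes independent draws $r_h\sim\nu_{e_h}$ and $s_{h+1}\sim P_{e_h}$. Known reward laws are also assumed by Wang et al. (2023).

A trajectory is *feasible* if its successors lie in the sets $\mathcal N_e$ and its rewards lie in the supports of the $\nu_e$. We assume $R=\sum_hr_h\le1$ on feasible trajectories. The *prefix reward* is $y_h=\sum_{j<h}r_j$.

### 3.2 Risk-Sensitive Objectives and Regret

Policies may be randomized and history-dependent. Let $\mu_P^\pi$ be the law of $R$, and let $\rho^*(P)=\sup_\pi\rho(\mu_P^\pi)$. A policy is *$\gamma$-optimal* for $P$ if $\rho(\mu^\pi_P)\ge\rho^*(P)-\gamma$. Fix $L>0$ such that $\max u-\min u\le L$ for all $u\in\mathcal U$.

Besides expected utilities, (1) contains two standard families.

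- **Optimized certainty equivalents (OCEs).** Take $u_b(x)=b+\phi(x-b)$, $b\in[0,1]$, where $\phi$ is continuous and concave on $[-1,1]$, $\phi(0)=0$ and $\phi(t)\le t$. The choices $\min(t,0)/\alpha$, $t-ct^2$ and $(e^{\beta t}-1)/\beta$ with $\beta<0$ give CVaR, mean-variance and the risk-averse entropic risk.
- **Spectral risk measures.** These are mixtures $\int\mathrm{CVaR}_\alpha\,m(d\alpha)$ with $\int\alpha^{-1}m(d\alpha)<\infty$. Mixing the CVaR utilities, with a threshold $b(\alpha)$ for each level, gives a bounded and uniformly Lipschitz family. Its closure serves as $\mathcal U$.

An algorithm knows the environment and $\rho$, and it may know $K$. If it plays $\pi^1,\dots,\pi^K$, its expected regret is

$$
\mathcal R_P(K)=\mathbb E\sum_{k\in[K]}\big[\rho^*(P)-\rho(\mu_P^{\pi^k})\big].
$$

**Definition 1.** A positive rate $g(K)$ is *attainable* for $\rho$ if every environment has an algorithm with $\mathcal R_P(K)=O(g(K))$ for each $P\in\Theta$.

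## 4 Cascaded Gaps for General Utilities

### 4.1 Bellman Difference Identity

Following Bäuerle and Rieder (2014), we add the prefix reward to the state. For $u\in\mathcal U$, set $V^u_{H+1}(s,y)=u(y)$. On feasible prefixes, with $e=(h,s,a)$, let

$$
Q_h^u(s,y,a)=\mathbb E_{r\sim\nu_e,\,s'\sim P_e}V^u_{h+1}(s',y+r),\qquad V_h^u(s,y)=\max_aQ_h^u(s,y,a).
$$

Define a root gap, which charges the choice of utility, and the cascaded gaps:

$$
\Delta_0^u=\rho^*(P)-V_1^u(s_1,0),\qquad \Delta_h^u(s,a;y)=V_h^u(s,y)-Q_h^u(s,y,a).
$$

**Fact 1.** For every policy $\pi$ and every $u\in\mathcal U$,

$$
\rho^*(P)-\mathbb E^\pi u(R)=\Delta_0^u+\mathbb E^\pi\sum_{h\in[H]}\Delta_h^u(s_h,a_h;y_h). \tag{2}
$$

The minimum of (2) over $u$ is the sub-optimality of $\pi$.

*Proof.* The $h$-th summand has expectation $\mathbb E^\pi[V_h^u(s_h,y_h)-V^u_{h+1}(s_{h+1},y_{h+1})]$. Sum over $h$ and use (1). ∎

This extends the Bellman difference condition of Fei and Xu (2022). It shows that $\rho^*(P)=\max_uV_1^u(s_1,0)$ and that a deterministic policy attains this value.

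Let $\Delta_{\min}$ be the infimum of the positive numbers among the root gaps and the cascaded gaps of those $u$ with $\Delta_0^u=0$, with $\inf\emptyset=\infty$.

### 4.2 Scaling and Crossing

Let $\mathcal C$ consist of the functions $c_0+c_1x$ and $c_0+c_1e^{\beta x}$, with arbitrary real parameters.

**Definition 2.** The objective $\rho$ is an *entropic envelope* if $\rho(\mu)=\sup_{u\in\mathcal U\cap\mathcal C}\langle u,\mu\rangle$ for every law $\mu$ on $[0,1]$.

Theorem 5 will imply that this property does not depend on the representation $\mathcal U$. The mean is an example. So is a maximum of finitely many risk-averse entropic risks, each shifted by a constant.

For $u\in\mathcal C$, backward induction shows that $\Delta_h^u(s,a;y)$ is $e^{\beta y}$ times a function of $(h,s,a)$, with $\beta=0$ in the linear case. Its zeros do not depend on $y$, so a deterministic Markov policy maximizes $\mathbb E^\pi u(R)$.

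CVaR behaves differently. Let $\alpha\le1/4$ and $\theta\in(1/2,2/3)$. The first reward equals $1/2$ with probability $1-\alpha/2$, and the remaining mass charges every rational in $(1/4,1/2)$. The agent then chooses between a sure reward $1/4$ and a gamble paying $1/2$ with probability $\theta$ and $0$ otherwise.

Gambling after the prefix $1/2$ gives CVaR at most $1/2$, which is worse than never gambling. Hence the optimal threshold is $b=3/4$. For $y\in(1/4,1/2)$,

$$
Q^{u_b}(y,\text{gamble})-Q^{u_b}(y,\text{sure})=\frac{\theta(3/4-y)-1/4}{\alpha}.
$$

The two actions tie at $\theta=1/(3-4y)$, and these values are dense. Our lower bound produces dense ties for every objective that is not an entropic envelope.

## 5 Algorithms

Before episode $k$, let $n_e$ be the number of visits to row $e$. Let $\widehat P^k\in\Theta$ be the empirical kernel, arbitrary on unvisited rows. The first two algorithms take a width function $w\ge0$ with $w(0)\ge1$. We assume exact optimization and make no claim about running time.

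**Algorithm 1 (optimism over utilities).** This is optimistic value iteration on the augmented state, as in Wang et al. (2023, 2024).

1. Set $b_e=Lw(n_e)$. For each $u\in\mathcal U$, set $\overline V^u_{H+1}(s,y)=u(y)$ and
$$
\overline Q_h^u(s,y,a)=\min\Big\{\max u,\ b_e+\mathbb E_{r\sim\nu_e,\,s'\sim\widehat P^k_e}\overline V^u_{h+1}(s',y+r)\Big\},\qquad \overline V^u_h=\max_a\overline Q_h^u.
$$
2. Choose $u_k$ maximizing $\overline V_1^u(s_1,0)$, and act greedily for $\overline Q^{u_k}$.

**Algorithm 2 (optimism over a finite class $\Pi_0$).**

1. Maximize $\rho(\mu_{P'}^\pi)$ over $\pi\in\Pi_0$ and over $P'\in\Theta$ with $\mathrm{TV}(P'_e,\widehat P_e^k)\le w(n_e)$ for all $e$.
2. Play the maximizing policy.

**Algorithm 3 (certify or explore).**

1. Let $\widehat\pi^k$ be optimal for $\widehat P^k$. Set $\gamma_k=(\log k)^2/k$ and
$$
\mathcal B_k=\big\{P'\in\Theta:\ \|P_e'-\widehat P_e^k\|\le\sqrt{2\log k/n_e}\ \text{ whenever }n_e\ge1\big\}.
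$$
2. Play $\widehat\pi^k$ if it is $\gamma_k$-optimal for every $P'\in\mathcal B_k$ and at least $\log k$ earlier episodes were exploratory.
3. Otherwise play an *exploratory* episode, with uniformly random actions.

## 6 Main Results

Throughout, $\rho$ is any objective of the form (1), and $K\ge2$.

### 6.1 Regret Upper Bounds

**Theorem 1.** Let $\iota=S+\log(HSAK^2)$. If $\Delta_{\min}>0$, then Algorithm 1 with $w(n)=\sqrt{\iota/(n+1)}$ satisfies

$$
\mathcal R_P(K)\le\frac{32L^2H^2SA\,\iota}{\Delta_{\min}}+L.
$$

See Appendix B.1 for the proof. For CVaR with finitely supported rewards, the threshold $b$ may be restricted to the finitely many feasible returns. Then $\Delta_{\min}>0$, and the theorem applies with $L=1/\alpha$.

**Theorem 2.**

(a) Suppose that $\rho$ is an entropic envelope, or that all reward laws are finitely supported. Then a version of Algorithm 2 has $\mathcal R_P(K)=O(\log K)$ for every $P$.

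(b) In every environment, a version of Algorithm 1 has $\sup_P\mathcal R_P(K)=O(\sqrt K)$.

The proof, in Appendix B.2, uses standard optimism arguments. The next result needs neither a positive gap nor a finite policy class.

**Theorem 3.** In every environment, Algorithm 3 has $\mathcal R_P(K)=O(\log K)$ for Lebesgue-almost every $P\in\Theta$.

See Appendix B.3 for the proof. The constant is not explicit.

**Comparison with existing bounds.** Theorems 1 and 3 replace the $\sqrt K$ of Bastani et al. (2022), Wang et al. (2023, 2024) and Chen (2026) by $\log K$ on the instances they cover. They do not improve the worst-case dependence on $S$, $A$, $H$ or $\alpha$.

### 6.2 Regret Lower Bounds

**Theorem 4.** Suppose that $\rho$ is not an entropic envelope. Then there are an environment with $S=4$, $A=2$, $H=4$ and a segment of kernels $\{P_\theta\}$ with the following property. For every algorithm and every positive $g(K)=o(\sqrt K)$,

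$$
\limsup_{K\to\infty}\frac{\mathcal R_{P_\theta}(K)}{g(K)}=\infty
$$

for all $\theta$ in a dense $G_\delta$ subset of $(1/4,3/4)$.

See Appendix C for the proof. The environment depends only on $\rho$, and the algorithm may know everything except the scalar $\theta$. The construction uses infinitely supported rewards, which is necessary by Theorem 2(a). It also shows that "almost every" cannot be replaced by "every" in Theorem 3.

### 6.3 A Dichotomy

Theorems 2 and 4 together give our main result.

**Theorem 5.** If $\rho$ is an entropic envelope, then $\log K$ is attainable. Otherwise $\sqrt K$ is attainable, and no rate $o(\sqrt K)$ is.

For example, an objective that can be learned with regret $O(K^{0.49})$ on every instance can also be learned with regret $O(\log K)$.

**Corollary 6.** The only OCEs with an attainable rate $o(\sqrt K)$ are the mean and the entropic risks. The only such spectral risk measure is the mean. In particular, $\sqrt K$ is the optimal instance-wise rate for CVaR with $\alpha<1$ and for mean-variance with $c>0$.

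*Proof.* By Lemma D.1, $\mathcal U\cap\mathcal C$ is compact, so the supremum in Definition 2 is attained.

Suppose an OCE is an entropic envelope. We have $u_b(x)\le x$, with equality at $x=b$, so $\rho(\delta_x)=x$. Thus for each $x\in(0,1)$, some $u_b\in\mathcal C$ satisfies $u_b(x)=x$. If one of these $u_b$ is affine, it is the identity, and $\rho$ is the mean.

Otherwise each is strictly concave and touches the identity only once, so $b=x$. Then $\phi$ is exponential, up to an affine change of values, on each of the overlapping windows $[-b,1-b]$, $0<b<1$. Since $\phi(0)=0$ and $\phi(t)\le t$, it follows that $\phi(t)=(e^{\beta t}-1)/\beta$.

A spectral risk measure other than the mean gives the uniform law on $\{1/2-t,1/2+t\}$ the value $1/2-c't$, with $c'>0$. In an entropic envelope, a smooth utility attaining the maximum at $\delta_{1/2}$ would make this value at least $1/2-O(t^2)$. ∎

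## 7 Conclusion

Among the objectives (1), logarithmic regret on every MDP holds exactly for envelopes of linear and exponential utilities. For the others, crossing gaps force the rate $\sqrt K$, although almost every kernel can still be learned at a logarithmic rate. Our characterization does not cover objectives outside (1), such as quantiles or objectives that benefit from randomization.

## A Additional Definitions

We realize the successive transitions from each row as an i.i.d. sequence, and write $\widehat P_e^{(n)}$ for the empirical law of its first $n$ terms. The symbol $\mathbb E_k$ denotes expectation over episode $k$, given the earlier episodes. The excess estimation error before episode $k$ is

$$
\xi_k=\max_e\big(\mathrm{TV}(\widehat P^k_e,P_e)-w(n_e)\big)^+.
$$

Two convex functions $f_0,f_1$ on $[0,1]$ have a *strict tie* at $\theta_0\in(0,1)$ if they agree at $\theta_0$ and their subdifferentials there are disjoint. In that case there is $c>0$ such that, for all small $\varepsilon>0$, the difference $f_1-f_0$ is at least $c\varepsilon$ at one of $\theta_0\pm\varepsilon$ and at most $-c\varepsilon$ at the other.

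## B Proofs of Upper Bounds

### B.1 Proof of Theorem 1

We combine (2) with clipping (Simchowitz and Jamieson, 2019) and stopping at the first sub-optimal action (Dann et al., 2021).

Each $\overline V^u_h$ takes values in $[\min u,\max u]$. Replacing $\widehat P^k_e$ by $P_e$ therefore changes its expectation by at most $b_e+L\xi_k$. Let $\mathcal F_h$ be the history of the episode through $(s_h,a_h)$. Backward induction gives

$$
V_h^u\le\overline V_h^u+HL\xi_k,\qquad
\overline V_h^{u_k}(s_h,y_h)\le\mathbb E_k\Big[u_k(R)+\sum_{j\ge h}2b_{e_j}\,\Big|\,\mathcal F_h\Big]+HL\xi_k. \tag{3}
$$

By the choice of $u_k$,

$$
\rho^*(P)-\rho(\mu_P^{\pi^k})\le\rho^*(P)-\mathbb E_ku_k(R)\le\mathbb E_k\sum_h2b_{e_h}+2HL\xi_k. \tag{4}
$$

Hoeffding's inequality, applied to each set of successors, gives $\mathbb P(\mathrm{TV}(\widehat P_e^{(n)},P_e)>w(n))\le2^Se^{-\iota}$ for $n\ge1$. Hence $\mathbb P(\xi_k>0)\le1/K$. Episodes with $\xi_k>0$ contribute at most $L$ to the expected regret.

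Write $\Delta=\Delta_{\min}$ and $\widetilde b_e=b_e\mathbb I\{b_e\ge\Delta/(4H)\}$. Clipping reduces $\sum_h2b_{e_h}$ by at most $\Delta/2$. So

$$
\Delta\le x\le\mathbb E_k\sum_h2b_{e_h}\quad\Longrightarrow\quad x\le4\,\mathbb E_k\sum_h\widetilde b_{e_h}, \tag{5}
$$

and the same holds for conditional expectations.

Suppose $\xi_k=0$. If $\Delta_0^{u_k}>0$, then (2) and (4) allow us to apply (5) to $x=\rho^*(P)-\mathbb E_ku_k(R)$.

Otherwise let $T$ be the first step with a positive cascaded gap for $u_k$, and put $x_h=V_h^{u_k}(s_h,y_h)-\mathbb E_k[u_k(R)\mid\mathcal F_h]$. This is the conditional expectation of the sum of the gaps from step $h$ onward. Therefore

$$
\rho^*(P)-\mathbb E_ku_k(R)=\sum_h\mathbb E_k\big[\mathbb I\{T=h\}x_h\big].
$$

On $\{T=h\}\in\mathcal F_h$ we have $x_h\ge\Delta$, and (3) allows us to apply (5) conditionally. In both cases the regret of the episode is at most $4\mathbb E_k\sum_h\widetilde b_{e_h}$.

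A row is visited at most once per episode, and its clipped bonus vanishes once $n_e+1>16H^2L^2\iota/\Delta^2$. Its clipped bonuses over all visits thus sum to at most $8HL^2\iota/\Delta$. Summing over at most $HSA$ rows proves the theorem. ∎

### B.2 Proof of Theorem 2

**Part (a).** For an entropic envelope, let $\Pi_0$ be the deterministic Markov policies. Section 4.2 and an exchange of suprema show that $\Pi_0$ contains an optimal policy for each $P$. Hau et al. (2023) use this exchange for entropic value-at-risk. For finitely supported rewards, let $\Pi_0$ be the finite set of deterministic policies on feasible histories.

Use the widths of Theorem 1, and put $b_e=Lw(n_e)$. If $\xi_k=0$, optimism and Lemma D.2 bound the regret of episode $k$ by $\mathbb E_k\sum_h2b_{e_h}$. This regret is either zero or at least $\Delta$, where $\Delta$ now denotes the smallest positive sub-optimality in $\Pi_0$. Apply (5) and sum as before.

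**Part (b).** Following Audibert and Bubeck (2009), take $w(0)=1$ and $w(n)=S\sqrt{\log(K/n)/n}$ for $1\le n\le K$. Lemma D.3, applied to every coordinate of every row, gives

$$
\mathbb P(\xi_k>Sx/2)\le\frac{30HS^2A}{Kx^2}.
$$

Integration yields $\mathbb E\xi_k=O(K^{-1/2})$. Also,

$$
\sum_{n<K}w(n)\le1+S\sqrt K\int_0^1\sqrt{\log(1/x)/x}\,dx=O(\sqrt K).
$$

Summing (4), which holds for any widths, proves the claim uniformly in $P$. ∎

### B.3 Proof of Theorem 3

Delete one coordinate from each row, so that $\Theta$ is a convex body in $\mathbb R^d$. Fix a kernel $P$ satisfying Lemma B.1 below, with its set $E$ and its constants $c,\delta$. Call a row *essential* if it contains a coordinate in $E$. Since $P$ is interior, we may decrease $c$ so that an exploratory episode visits each row with probability at least $c$.

**Good events.** By Hoeffding's inequality and a union bound over counts, the event $\mathcal G_k=\{P\in\mathcal B_k\}$ fails with probability $O(k^{-3})$.

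On $\mathcal G_k$, episode $k$ is exploratory or $\gamma_k$-optimal. For large $k$, Lemma B.1(b) then shows that it visits each essential row with conditional probability at least $c$. Apply the Azuma–Hoeffding inequality to the indicators of "the row is visited in episode $i$, or $\mathcal G_i$ fails", for $k/2\le i<k$. It follows that

$$
\mathcal A_k=\{n_e\ge ck/4\text{ before episode }k,\text{ for all essential }e\}
$$

fails with probability $O(k^{-2})$. Similarly, for each $m$,

$$
\mathbb P\big(m\text{ exploratory episodes occur, and the first }m\text{ visit some row fewer than }cm/2\text{ times}\big)\le HSA\,e^{-c^2m/2}. \tag{6}
$$

**Exploratory episodes.** Take $m=\lceil C_1\log K\rceil$ with $C_1\ge1$ large. Outside an event of probability $O(1/K)$, all radii in $\mathcal B_k$, $k\le K$, are at most $\delta$ once $m$ exploratory episodes have occurred.

From then on, on $\mathcal G_k\cap\mathcal A_k$ and for large $k$, Lemma B.1(a) applies to every $P'\in\mathcal B_k$ with $\varepsilon^2=8\log k/(ck)$. Since $\varepsilon^2=o(\gamma_k)$, the certificate succeeds for all $k$ beyond a constant. The expected number of exploratory episodes is therefore at most $m+O(1)$.

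**Other episodes.** If episode $k$ is not exploratory, at least $\log k$ earlier ones were. By (6) and Hoeffding's inequality summed over counts, the probability that this happens and $\|\widehat P^k-P\|>\delta$ is $O(k^{-c'})$ for some $c'>0$. On $\mathcal G_k$, such an episode costs at most $\gamma_k$.

If $\|\widehat P^k-P\|\le\delta$, Lemma B.1(a) with $P'=P$ bounds the cost by $C\|(\widehat P^k-P)_E\|^2$. Doob's $L^2$ inequality, applied to the first $k$ samples of each essential row, gives

$$
\mathbb E\big[\mathbb I_{\mathcal A_k}\|(\widehat P^k-P)_E\|^2\big]=O(1/k).
$$

The total expected cost of these episodes is $\sum_{k\le K}O(k^{-1}+\gamma_kk^{-c'}+k^{-2})=O(\log K)$. ∎

**Lemma B.1.** Almost every $P$ is interior and admits $E\subseteq[d]$ and $C,c,\delta>0$ with the following properties. For $0\le\varepsilon\le\delta$, let

$$
D_\varepsilon=\{v:\ |v_j|\le\varepsilon\text{ for }j\in E,\ \ |v_j|\le\delta\text{ for }j\notin E\}.
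$$

(a) If $\widehat P-P\in D_\varepsilon$ and $P'-\widehat P\in D_\varepsilon$, then every optimal policy for $\widehat P$ is $C\varepsilon^2$-optimal for $P'$.

(b) Under $P$, every $c$-optimal policy visits each row containing a coordinate in $E$ with probability at least $c$.

*Proof.* A trajectory uses each row at most once. So every function $J(P)=\langle u,\mu_P^\pi\rangle$ is a multi-affine polynomial. These polynomials are uniformly bounded on $\Theta$, and hence so are their coefficients.

Their pointwise maximum $f=\rho^*$ is convex in each coordinate, and it becomes jointly convex after adding a quadratic. Lemma D.5 therefore applies to $f$. Put $E=\{j:\partial_jf(P)\ne0\}$.

**Step 1.** We claim that, for almost every $P$, there is $C_0$ such that

$$
f(P+v)\le f(P)+\nabla f(P)\cdot v+C_0\|v_E\|^2\qquad\text{for all small }v. \tag{7}
$$

Fix one of the finitely many possible sets $E$, and list its complement as $j_1,\dots,j_p$. Let $Z$ be the set of interior points that satisfy Lemma D.5 and have this $E$. After discarding a null set, $Z$ is Borel.

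Let $Z_0\subseteq Z$ consist of its Lebesgue density points. Let $Z_i\subseteq Z_{i-1}$ consist of the points at which $Z_{i-1}$ has one-dimensional density one in direction $j_i$. By the density theorem and Fubini's theorem, $Z\setminus Z_p$ is null.

Let $M$ be the Hessian at $x\in Z_0$, and let $j\notin E$. Since $\partial_jf=0$ on $Z$, we have $(Mv)_j=o(\|v\|)$ for $x+v\in Z$. If row $j$ of $M$ were nonzero, $Z$ would miss an open cone near $x$, contradicting density one. So this row vanishes, and by symmetry so does column $j$.

We prove by induction that (7) holds at each $x\in Z_i$ for small $v$ supported on $E\cup\{j_1,\dots,j_i\}$. Lemma D.5 gives the case $i=0$.

For $i\ge1$, let $\mathbf d$ be the unit vector in direction $j_i$, and put $\mathcal T=\{t:x+t\mathbf d\in Z_{i-1}\}$. This set contains $0$ and accumulates at $0$ from both sides. The convex function $t\mapsto f(x+t\mathbf d)$ has derivative zero on $\mathcal T$, so it equals $f(x)$ there.

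Take $J$ with $J(x)=f(x)$. The function $J(x+t\mathbf d)$ is affine in $t$ and at most $J(x)$ on $\mathcal T$, so it is constant. Thus $J$ touches $f$ from below at every $x+t\mathbf d$ with $t\in\mathcal T$, and $\nabla f=\nabla J$ at these points.

Now $\nabla J(x+t\mathbf d)$ is affine in $t$, and Lemma D.5 identifies its slope as $M\mathbf d=0$. Hence $\nabla f(x+t\mathbf d)=\nabla f(x)$ on $\mathcal T$.

Choose $t_-<0<t_+$ in $\mathcal T$. Let $t\in[t_-,t_+]$, and let $v$ be small and supported on $E\cup\{j_1,\dots,j_{i-1}\}$. Convexity in direction $\mathbf d$ and the induction hypothesis give

$$
f(x+t\mathbf d+v)\le\max_\pm f(x+t_\pm\mathbf d+v)\le f(x)+\nabla f(x)\cdot v+C_0\|v_E\|^2.
$$

Since $\nabla f(x)\cdot\mathbf d=0$, the induction is complete.

**Step 2: proof of (a).** Choose $\delta$ so that $P+2D_\delta$ is interior and (7) holds on it. Let

$$
\psi(P+v)=f(P)+\nabla f(P)\cdot v+4C_0\varepsilon^2.
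$$

Then $\psi\ge f$ on $P+2D_\varepsilon$. Take $J$ with $J(P)=f(P)$. Lemma D.6, applied to $\psi-J$ on $P+D_\varepsilon$, gives

$$
(\psi-f)(\widehat P)\le(\psi-J)(\widehat P)\le2^d\cdot4C_0\varepsilon^2.
$$

Let $\widehat\pi$ be optimal for $\widehat P$, and choose a utility for which the corresponding polynomial satisfies $\widehat J(\widehat P)=f(\widehat P)$. Apply Lemma D.6 to $\psi-\widehat J$ on $\widehat P+D_\varepsilon$. This yields

$$
f(P')-\rho(\mu_{P'}^{\widehat\pi})\le(\psi-\widehat J)(P')\le4^{d+1}C_0\varepsilon^2.
$$

**Step 3: proof of (b).** Let $\pi$ be $\gamma$-optimal for $P$, and choose its polynomial $J$ so that $J(P)=\rho(\mu_P^\pi)$. Use $J\le f$ at displacements $\pm t$ in a coordinate $j\in E$. By (7),

$$
|\partial_jJ(P)-\partial_jf(P)|\le C_0t+\gamma/t.
$$

Choosing $t$ and then $\gamma$ small gives $|\partial_jJ(P)|\ge|\partial_jf(P)|/2>0$. By Lemma D.2, $|\partial_jJ(P)|$ is at most $L$ times the probability of visiting the row that contains $j$. ∎

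## C Lower Bounds

### C.1 Proof of Theorem 4

We first construct a family of return laws with dense strict ties, and then realize it as an MDP. The supporting lemmas are proved in Appendix C.2.

**Step 1: crossing gaps.** Lemmas C.1 and C.2 provide a law $\mu_0$, a number $\eta\in(0,1)$ and a compact set $\mathcal U_0\subseteq\mathcal U$ such that

$$
\rho(\mu)=\max_{u\in\mathcal U_0}\langle u,\mu\rangle\qquad\text{for every law }\mu\ge(1-\eta)\mu_0. \tag{8}
$$

They also provide $\ell\in(0,1)$, points $0\le y_-<y_+\le1-\ell$, and laws $\zeta,\chi_0,\chi_1$ on $[0,\ell]$ with densities bounded by some $B\ge1$. Define the signed measures

$$
\sigma_{y,\theta}=\delta_y*\big((1-\theta)\chi_0+\theta\chi_1-\zeta\big),\qquad\sigma'_y=\delta_y*(\chi_1-\chi_0).
$$

For all $u\in\mathcal U_0$, $\theta\in[0,1]$ and $y\in[y_-,y_+]$, these satisfy

$$
\langle u,\sigma_{y_-,\theta}\rangle<0<\langle u,\sigma_{y_+,\theta}\rangle,\qquad\langle u,\sigma'_y\rangle>0. \tag{9}
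$$

In the MDP below, $\langle u,\sigma_{y,\theta}\rangle$ is the difference between the cascaded gaps of two actions after the prefix reward $y$.

**Step 2: dense ties.** A *design* consists of:

- a family $\kappa_\theta$, affine in $\theta\in[0,1]$, of signed measures on $[0,1]$ with zero mass and bounded density;
- a finite or countable list of *atoms* $(q_i,z_i)$, with $q_i>0$ and $z_i\in[y_-,y_+]$.

Its *size* is $\max_\theta\|\kappa_\theta\|+B\sum_iq_i$, where the norm is that of the density. For a vector $\lambda$ with entries in $[0,1]$, set

$$
\mu_{\theta,\lambda}=(1-\eta)\mu_0+\eta\,dx+\kappa_\theta+\sum_i\lambda_iq_i\sigma_{z_i,\theta}.
$$

If the size is at most $\eta$, this is a law to which (8) applies. For $a\in\{0,1\}$, define the convex functions

$$
F_{i,a}(\theta)=\max\{\langle u,\mu_{\theta,\lambda}\rangle:\ u\in\mathcal U_0,\ \lambda_i=a\}.
$$

Enumerate the open subintervals of $(1/4,3/4)$ with rational endpoints as $I_1,I_2,\dots$. Start with $\kappa=0$ and no atoms. At stage $n$, use Lemma C.4 to add an atom for which $F_{n,0}$ and $F_{n,1}$ have a strict tie in $I_n$. By Lemma C.3, some strict tie in $I_n$ survives all convex perturbations of uniform size at most some $\varepsilon_n>0$.

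Choose the parameter $m$ of Lemma C.4 at stage $n$ so small that the size grows by at most $2^{-n}\eta$ and each earlier $F_{i,a}$ moves by at most $2^{-n}\varepsilon_i$. The designs converge to a design of size at most $\eta$. In the limit, each $I_i$ contains a strict tie of $F_{i,0}$ and $F_{i,1}$.

**Step 3: the MDP.** Let $W=\sum_iq_i\in(0,1)$. The action matters only at step 3.

1. The first reward is zero. The next state is $X_0$, $X_1$ or $Y$, with probabilities $(1-W)(1-\theta)$, $(1-W)\theta$ and $W$.
2. State $X_j$ pays a reward with law $(\mu_{j,\mathbf 0}-\sum_iq_i\,\delta_{z_i}*\zeta)/(1-W)$ and leads to a zero-reward sink. This measure is nonnegative by the size bound. State $Y$ pays a reward with law $\sum_iq_i\delta_{z_i}/W$ and leads to a decision state.
3. The decision state pays zero. Action $0$ leads to a state with reward law $\zeta$. Action $1$ leads to states with reward laws $\chi_0$ and $\chi_1$, with probabilities $1-\theta$ and $\theta$.
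4. The last reward is paid.

Each step uses at most four states, and no reward law depends on $\theta$. A policy that takes action $1$ with probability $\lambda_i$ after the prefix reward $z_i$ has return law $\mu_{\theta,\lambda}$.

For a fixed $u$, a best choice is $\lambda_i=\mathbb I\{\langle u,\sigma_{z_i,\theta}\rangle>0\}$. This is implementable even if some $z_i$ coincide. Together with linearity in $\lambda_i$, this gives, for every $i$,

$$
\rho^*(P_\theta)=\max_aF_{i,a}(\theta),\qquad\rho(\mu_{\theta,\lambda})\le\lambda_iF_{i,1}(\theta)+(1-\lambda_i)F_{i,0}(\theta). \tag{10}
$$

**Step 4: regret near a tie.** An episode reveals at most one Bernoulli$(\theta)$ variable. For $\theta,\theta'\in(1/4,3/4)$, the chain rule bounds the Kullback–Leibler divergence between the laws of $K$ episodes by

$$
K\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le\frac{16}3K(\theta-\theta')^2. \tag{11}
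$$

Let $\theta_0\in I_i$ be a strict tie of $F_{i,0}$ and $F_{i,1}$, and let $\varepsilon=1/(8\sqrt K)$ with $K$ large. Label the points $\theta_0\pm\varepsilon$ as $\theta'$ and $\theta''$, so that $F_{i,1}-F_{i,0}\ge c\varepsilon$ at $\theta'$ and $F_{i,1}-F_{i,0}\le-c\varepsilon$ at $\theta''$. By (11) and Pinsker's inequality, the two laws of the interaction are within total variation $1/2$.

Let $\Lambda\in[0,1]$ be the average of $\lambda_i$ over the policies played. By (10),

$$
\mathcal R_{P_{\theta'}}(K)+\mathcal R_{P_{\theta''}}(K)\ge c\varepsilon K\big(\mathbb E_{\theta'}[1-\Lambda]+\mathbb E_{\theta''}\Lambda\big)\ge\frac{c\sqrt K}{16}. \tag{12}
$$

Here $c>0$ depends on the tie but not on $K$.

**Step 5: a fixed instance.** For each $K$, the map $\theta\mapsto\mathcal R_{P_\theta}(K)$ is continuous. Indeed, the law of the interaction is continuous in total variation by (11), and the sub-optimality of a policy is Lipschitz in $\theta$, uniformly over policies. Hence

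$$
\mathcal O_n=\{\theta\in(1/4,3/4):\ \mathcal R_{P_\theta}(K)>n\,g(K)\text{ for some }K\ge n\}
$$

is open. By (12) and $g(K)=o(\sqrt K)$, it meets every $I_i$, so it is dense. Baire's theorem shows that $\bigcap_n\mathcal O_n$ is a dense $G_\delta$ set. The required limit superior is infinite at each of its points. ∎

### C.2 Supporting Lemmas

The first lemma is a form of the classical translation characterization of exponential utility (Pfanzagl, 1959). The second uses local utilities in the spirit of Machina (1982).

**Lemma C.1.** For each $u\in C[0,1]\setminus\mathcal C$, there are $\ell,y_\pm,\zeta,\chi_0,\chi_1$ as in Step 1 such that (9) holds for this $u$.

*Proof.* For $\ell$ close to one, $u$ is non-constant on $[1-\ell,\ell]$. For $y\in[0,1-\ell]$, let $v_y$ be the function $u(y+\cdot)$ on $[0,\ell]$, centered and scaled to unit $L^2$ norm. It is well defined and continuous in $y$.

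Suppose $v_y$ does not depend on $y$. Then

$$
u(y+x)=c_1(y)u(x)+c_0(y)\qquad\text{for }x\in[0,\ell].
$$

Integrate against smooth test functions, compactly supported in $(0,\ell)$, that are dual to the linearly independent functions $u$ and $1$. This expresses $c_0$ and $c_1$ as convolutions with smooth functions, so they are smooth.

Differentiating at $y=0$ shows that $u$ has the continuous right derivative $c_1'(0)u+c_0'(0)$ on $[0,\ell]$. It is therefore continuously differentiable there, and solving this equation shows that it agrees on $[0,\ell]$ with a member of $\mathcal C$. If this held for all $\ell$ near one, analyticity and continuity would give $u\in\mathcal C$.

So $v_y$ is non-constant for some $\ell$. By uniform continuity, there are $y_-<y_+$ such that $v_{y_-}\ne v_{y_+}$ and $\int v_yv_{y_-}>0$ for all $y\in[y_-,y_+]$. For small $\varepsilon>0$, give $\zeta,\chi_0,\chi_1$ the densities

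$$
\frac1\ell,\qquad\frac1\ell+\varepsilon(v_{y_+}-v_{y_-}),\qquad\frac1\ell+\varepsilon(v_{y_+}-v_{y_-})+\varepsilon^2v_{y_-}.
$$

Then $\langle u,\sigma_y'\rangle>0$. Also, $\langle u,\sigma_{y,\theta}\rangle$ is a positive multiple of $\int v_y(v_{y_+}-v_{y_-}+\theta\varepsilon v_{y_-})$. Since $\int v_{y_+}v_{y_-}<1$, its signs at $y_\pm$ are as required when $\varepsilon$ is small. ∎

**Lemma C.2.** If $\rho$ is not an entropic envelope, then (8) and (9) can be arranged simultaneously.

*Proof.* Take a law $\mu_1$ with $\rho(\mu_1)>\sup_{u\in\mathcal U\cap\mathcal C}\langle u,\mu_1\rangle$. The map

$$
\varphi\mapsto\max_{u\in\mathcal U}\langle u,\mu_1+\varphi\,dx\rangle
$$

is continuous and convex on $C[0,1]$. By Lemma D.4, it is Gateaux differentiable at some strictly positive $\varphi$ of arbitrarily small norm. Each maximizer $u$ supplies the subgradient $u\,dx$, so there is a unique maximizer $u_0$. If $\varphi$ is small enough, then $u_0\notin\mathcal C$. Let $\mu_0$ be the normalization of $\mu_1+\varphi\,dx$.

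Apply Lemma C.1 to $u_0$. The inequalities (9) are strict on compact ranges of $\theta$ and $y$, so they persist on a closed ball around $u_0$. Let $\mathcal U_0$ be the intersection of this ball with $\mathcal U$.

By compactness, $\langle u_0-u,\mu_0\rangle$ is bounded below by a positive constant on $\mathcal U\setminus\mathcal U_0$. A law $\mu\ge(1-\eta)\mu_0$ is within total variation $\eta$ of $\mu_0$. So (8) holds for small $\eta$. ∎

**Lemma C.3.** If convex functions $f_0,f_1$ have a strict tie in an open interval $I$, then so does every pair of convex functions uniformly close enough to them.

*Proof.* Let the tie be at $\theta_0$. By symmetry, assume $f_0'(\theta_0+)<f_1'(\theta_0-)$. For small $\delta$, the interval $[\theta_0-2\delta,\theta_0+2\delta]$ lies in $I$, and

$$
(f_1-f_0)(\theta_0-\delta)<0<(f_1-f_0)(\theta_0+\delta),
$$

$$
f_0(\theta_0+2\delta)-f_0(\theta_0+\delta)<f_1(\theta_0-\delta)-f_1(\theta_0-2\delta).
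$$

These inequalities survive small uniform perturbations. The first line gives a point of equality in $(\theta_0-\delta,\theta_0+\delta)$. By convexity, the second separates the two subdifferentials at that point. ∎

**Lemma C.4.** Fix a design with finitely many atoms, an open interval $I\subset(0,1)$ and $m>0$. One can modify $\kappa$ and add an atom $n$ so that $F_{n,0}$ and $F_{n,1}$ have a strict tie in $I$. The size increases by at most $2Bm$, and each earlier $F_{i,a}$ moves by at most $2Bm\max_{u\in\mathcal U}\|u\|$.

*Proof.* For $(\theta,t)\in[0,1]\times[0,m]$, put

$$
G_y(\theta,t)=\max_{u\in\mathcal U_0,\ \lambda}\langle u,\mu_{\theta,\lambda}+t\sigma_{y,\theta}\rangle,\qquad F(\theta)=G_y(\theta,0).
$$

The function $G_y$ is Lipschitz, convex in each variable, and continuous in $y$. The function $F$ does not depend on $y$. Choose $\theta_1\in I$ at which $F$ is differentiable.

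Recall that the subdifferential of a maximum of a compact family of affine functions is the convex hull of the slopes of the maximizers.

*Case 1: $G_y(\theta_1,\cdot)$ is monotone for every $y\in[y_-,y_+]$.* The set of $y$ for which it is non-increasing is closed, as is the set for which it is non-decreasing. By (9), these sets contain $y_-$ and $y_+$ respectively. They cover an interval, so they intersect. Thus $G_y(\theta_1,\cdot)$ is constant for some $y$.

Add the atom $(m/2,y)$ and leave $\kappa$ unchanged. Then $F_{n,0}=F$ and $F_{n,1}=G_y(\cdot,m/2)$ agree at $\theta_1$.

Let $(u,\lambda)$ attain $G_y(\theta_1,m/2)$. The affine function $t\mapsto\langle u,\mu_{\theta_1,\lambda}+t\sigma_{y,\theta_1}\rangle$ is at most $F(\theta_1)$ on $[0,m]$, with equality at the midpoint. So it is constant, and $(u,\lambda)$ also attains $F(\theta_1)$. Its slope as a maximizer for $F_{n,1}$ is therefore

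$$
F'(\theta_1)+\tfrac m2\langle u,\sigma_y'\rangle>F'(\theta_1).
$$

Hence the tie is strict.

*Case 2: $G_y(\theta_1,\cdot)$ is not monotone for some $y$.* Write $G=G_y$. By convexity,

$$
\min_tG(\theta,t)<\min\{G(\theta,0),G(\theta,m)\} \tag{13}
$$

at $\theta=\theta_1$, and hence also nearby. By the theorems of Rademacher and Fubini, there is $\theta_0\in I$ satisfying (13) such that $G$ is differentiable at $(\theta_0,t)$ for all $t$ outside a null set.

The image of this null set under the Lipschitz map $G(\theta_0,\cdot)$ is null. Choose a level outside this image and strictly between the two sides of (13). It is attained at points $0<t_0<t_1<m$ on either side of a minimizer. Then $G$ is differentiable at both $(\theta_0,t_0)$ and $(\theta_0,t_1)$, and

$$
G(\theta_0,t_0)=G(\theta_0,t_1),\qquad\partial_tG(\theta_0,t_0)<0<\partial_tG(\theta_0,t_1).
$$

For $x\in[0,m]$, add the atom $(t_1-t_0,y)$ and replace $\kappa_\theta$ by

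$$
\kappa_\theta+t_0\sigma_{y,\theta}+x(\theta-\theta_0)\sigma_{y,\theta_0}.
$$

This family is still affine in $\theta$. We have $F_{n,a}(\theta_0)=G(\theta_0,t_a)$, so the two functions agree at $\theta_0$.

Each maximizer for $F_{n,a}(\theta_0)$ defines, in the formula for $G$, a polynomial in $(\theta,t)$ that touches $G$ from below at $(\theta_0,t_a)$. Its gradient there is that of $G$. Thus every such maximizer has slope

$$
\partial_\theta G(\theta_0,t_a)+x\,\partial_tG(\theta_0,t_a).
$$

The values for $a=0$ and $a=1$ coincide for at most one $x$. Any other $x$ gives a strict tie.

In both cases, the norm of the change in $\kappa$ plus $Bq_n$ is at most $2Bm$. This gives the two perturbation bounds. ∎

## D Auxiliary Lemmas

**Lemma D.1.** The set $\mathcal C$ is closed in $C[0,1]$.

*Proof.* Each member has the form $u(0)+(u(1)-u(0))\phi_\beta$, where $\phi_\beta(x)=(e^{\beta x}-1)/(e^\beta-1)$ and $\phi_0(x)=x$. Given a uniformly convergent sequence, pass to a subsequence along which $\beta$ converges in $[-\infty,\infty]$. A finite limit gives a member of $\mathcal C$. For an infinite limit, $\phi_\beta$ converges pointwise to a discontinuous function, so the continuous limit of the utilities must be constant. ∎

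**Lemma D.2.** For every $u\in\mathcal U$, policy $\pi$ and kernels $P,P'$,

$$
|\langle u,\mu_P^\pi-\mu_{P'}^\pi\rangle|\le L\,\mathbb E^\pi_P\sum_h\mathrm{TV}(P_{e_h},P'_{e_h}).
$$

The same bound holds for $|\rho(\mu_P^\pi)-\rho(\mu_{P'}^\pi)|$.

*Proof.* Couple the two trajectories maximally at each transition until they first differ, and sum the probabilities of a first difference. The second claim follows by maximizing over $u$. ∎

**Lemma D.3** (Lattimore and Szepesvári, 2020, Lemma 9.3, applied to both tails). Let $X_1,X_2,\dots$ be independent and centered, with $|X_i|\le1$. For $K\ge2$ and $x>0$,

$$
\mathbb P\Big(\exists n\in[K]:\ \Big|\frac1n\sum_{i\le n}X_i\Big|\ge\sqrt{\frac{4\log(K/n)}n}+x\Big)\le\frac{30}{Kx^2}.
$$

**Lemma D.4** (Mazur; see Phelps, 1993, Theorem 1.20). A continuous convex function on a separable Banach space is Gateaux differentiable on a dense set.

**Lemma D.5** (Alexandrov; see Villani, 2009, Theorem 14.25). Let $f$ be a convex function minus a quadratic on an open convex subset of $\mathbb R^d$. At almost every $x$, it is differentiable and there is a symmetric matrix $M$ such that

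$$
f(x+v)=f(x)+\nabla f(x)\cdot v+\tfrac12v^\top Mv+o(\|v\|^2).
$$

Moreover, $\nabla f(x+v)=\nabla f(x)+Mv+o(\|v\|)$ along points of differentiability.

**Lemma D.6.** A nonnegative multi-affine function on an axis-parallel box in $\mathbb R^d$ is at most $2^d$ times its value at the center.

*Proof.* Its maximum is attained at a vertex, and its value at the center is the average over the vertices. ∎
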